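# Almost Full Maximin Shares with Optional Selling and Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feige and Gafni recently introduced a model of fair allocation in which indivisible goods may be sold at market prices and the proceeds divided among the agents. The option to sell raises the maximin share (MMS), and they showed that a $\frac23$ fraction of it can be guaranteed. We show that the loss vanishes as the number $n$ of agents grows. For utilities that are additive over goods and money, and for arbitrary prices, some allocation gives every agent a $1-O((\log\log n)^2/\log n)$ fraction of her MMS. By a known impossibility result, this loss is optimal up to the factor $(\log\log n)^2$. If money makes up, on average, a constant fraction of the agents' MMS partitions, the loss is polynomially small in $n$. For additive chores that may be outsourced at market prices, where the known ratio was $2$, we show that the ratio also tends to $1$ as $n$ grows.

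## 1 Introduction and Preliminaries

When an estate or a company is divided among many claimants, an asset can either be handed to one of them or be turned into cash. Feige and Gafni [7] extended the maximin share to this setting. Each agent computes her share using the sale that suits her best. The allocation must make a single sale that serves everyone, although one agent may count on selling a good that another counts on keeping.

How much does this disagreement cost? The guarantee of [7] is $\frac23$ for every $n\ge4$. A constant loss is conceivable even in large populations. In the related model of subjective divisibility, in which agents disagree on which goods can be split, no ratio above $\frac23$ is possible for any $n\ge 2$ [2]. We show that with selling the loss tends to zero, at almost the rate that indivisibility alone forces.

### 1.1 Fairness Notions

The definitions are those of [7]. There are $n$ agents and a finite set $\mathcal M$ of items, with prices $p(g)\ge0$. Prices, valuations and costs are additive and nonnegative.

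**Definition 1 (Goods with selling).** A *$k$-partition* consists of $k$ *parts* $(A_b,P_b)$, where the sets $A_b\subseteq\mathcal M$ are disjoint, $P_b\ge0$, and
$$\sum_b P_b\le p\Big(\mathcal M\setminus\bigcup_b A_b\Big).$$
Goods in no part are *sold*, and the others are *kept*. Agent $i$ values a part at $v_i(A_b)+P_b$. Her share $\mathrm{MMS}_i$ is the maximum, over $n$-partitions, of the value of the worst part. An allocation is an $n$-partition with one part per agent. It is *$\rho$-MMS* if every agent $i$ gets at least $\rho\cdot\mathrm{MMS}_i$.

**Definition 2 (Chores with outsourcing).** Chores in no part are *outsourced*, and the payments $P_b\ge0$ must sum to at least their price. A part costs agent $i$ the amount $c_i(A_b)+P_b$. Her share $\mathrm{MMS}_i$ is the minimum, over $n$-partitions, of the cost of the worst part. An allocation is *$\rho$-MMS* if every agent $i$ bears at most $\rho\cdot\mathrm{MMS}_i$.

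The holder of an item can sell or outsource it herself, so we may assume $v_i(g)\ge p(g)$ and $c_i(g)\le p(g)$. We may also assume that all shares are positive. For goods, an agent with share zero can be replaced by a copy of an agent with positive share. For chores, she can take everything at no cost.

### 1.2 Our Results

**Theorem 1.** *There is an absolute constant $C$ such that, for all sufficiently large $n$, every instance of goods with selling and $n$ additive agents has a $\big(1-C\frac{(\log\log n)^2}{\log n}\big)$-MMS allocation.*

There is no restriction on the prices, the number of goods, or the ratios between different agents' shares. A loss of $\Omega(1/\log n)$ is unavoidable even when all prices are zero [10]. Hence the optimal ratio with selling is $1-(\log n)^{-1+o(1)}$.

Without selling, convergence to $1$ was proved recently [9, 14]. One cannot simply choose a sale and then apply those results, because every sale may damage some share by a constant factor.

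**Example 1.** There are $n-3$ goods of value $1$ and two goods of value $\frac23$, all with price $0$. Two more goods $g_1,g_2$ have price $\frac23$. There are two types of agents. Type $t\in\{1,2\}$ values $g_t$ at $1$ and $g_{3-t}$ at $\frac23$. She attains share $1$ by selling $g_{3-t}$ and adding half of the proceeds to each of the two zero-price goods of value $\frac23$.

Now fix the sale in advance. If $g_t$ is sold, type $t$ has three parts of total value at most $\frac83$, so her share is at most $\frac89$. If neither good is sold, all shares are at most $\frac23$.

Our second result shows that heavy reliance on selling makes the problem easier. The *money fraction* of an MMS partition of agent $i$ is the average, over its parts, of $\max\{0,\,1-v_i(A_b)/\mathrm{MMS}_i\}$.

**Theorem 2.** *If $n\ge2$ additive agents have MMS partitions whose money fractions average at least $\varphi>0$, then there is a $\Big(1-O\big((\frac{\log^2 n}{\varphi^3 n})^{1/5}\big)\Big)$-MMS allocation.*

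For chores with outsourcing, the ratio obtained in [7] is $2$.

**Theorem 3.** *For every $\delta>0$ there is $n_\delta$ such that every instance of chores with outsourcing and $n\ge n_\delta$ additive agents has a $(1+\delta)$-MMS allocation.*

## 2 Related Work

Table 1 compares our results with the known ones.

| | Goods | Chores |
|---|---|---|
| No market [9, 14] | $1-o(1)$ | $1+o(1)$ |
| With a market [7] | $2/3$ | $2$ |
| With a market, this paper | $1-O\big((\log\log n)^2/\log n\big)$ | $1+o(1)$ |
| Impossibility in both settings [10] | $1-\Omega(1/\log n)$ | $1+\Omega(1/\log n)$ |

*Table 1. MMS ratios for large $n$. The last row transfers to the market setting by taking zero prices for goods and prohibitive prices for chores.*

The maximin share is due to Budish [4]. Without selling, $\frac79$ of it can be guaranteed for every $n$ [12]. Envy-free division of sellable goods was studied in [13]. Besides the bounds in the table, [7] gives full MMS for two agents, and shows that the optimal ratio for three agents lies in $[\frac34,\frac{11}{12}]$.

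The works closest to ours in technique are those of Feige and Grinberg [8, 9] and of Lin, Liu, Tao, Wu and Zhang [14], all without selling. For goods, the loss is $O(\log\log n/\sqrt{\log n})$ in [9] and $O((\log\log n/\log n)^{1/4})$ in [14]. A subsequent preprint [16] reports a loss of the optimal order. We therefore claim nothing new for zero prices.

We take our overall plan from [8, 9, 14]. Either a fractional solution has slack, or the agents nearly agree on which items are large. In the latter case one starts from the partition of a reference agent, exchanges most of its parts for parts of other agents, and gives the remainder to a group of similar agents. Lemma 4 is a version of this exchange, proved in the form we need.

Our contributions are the treatment of money and prices, and the construction of the group in Lemma 2. The repeated conditioning in that lemma resembles the passage to a spread family in work on sunflowers [1]. Our rounding follows [5, 15], and our use of the Steinitz lemma is standard in integer programming [6].

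## 3 Overview of Proofs

### 3.1 $(1-o(1))$-MMS for Goods

Proofs without selling begin by assuming that all agents rank the goods identically [3]. That reduction breaks the link between a good and its price, so we cannot begin there.

**Money creates slack.** An agent who reduces the money in each of her parts by an $\varepsilon$ fraction can form additional parts from the savings. If enough parts are created in total, the agents can choose parts at random, and the choices can be rounded without exceeding the budget. This proves Theorem 2. It also leaves us with instances in which most agents sell few goods.

**The sale need only suit a minority.** We first use very expensive goods to pay agents with small shares. The relevant prices then fall into few narrow classes, and at least $n^{0.99}$ agents wish to sell nearly the same number of goods from each class. We fix these numbers, but not which goods are sold. The goods sold will be those left after everyone has picked. This sale almost preserves all $n$ parts of each agent in the minority. Other agents may lose some parts altogether, but only few.

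**One partition serves a large group.** After the sale is fixed we can order the instance. An agent is then described by the positions at which her rounded values drop. There are too many possibilities to make a large group agree on them exactly. Instead, we make the group agree approximately on some value levels, called anchors. We show that every other level can be upgraded to the anchor preceding it. This yields a reference partition in which most parts suit the whole group, and each remaining part suits many of its members.

**The others trade.** Each agent outside the group draws one of her own parts. By the Steinitz lemma, almost all the drawn parts can be exchanged exactly for reference parts. The few agents left out take reference parts that they value highly, or a portion of the goods outside the reference partition. The group takes the rest.

The full proof is in Appendices A–C.

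### 3.2 $(1+o(1))$-MMS for Chores

For chores, spare money does not create slack on every item, and the relevant prices span about $\log n$ scales. We separate cheap chores from expensive ones at a range of prices in which little money is spent. Mistakes on cheap chores are paid for by a small tax. For expensive chores, we show that the group needs to agree on only $O(\log\log n)$ price classes. Outsourcing slightly more in those classes frees enough room to settle the disagreements in all the others. See Appendix D.

## 4 Discussion

Our results are asymptotic, and do not improve the ratios of [7] for small $n$. They also carry no envy guarantee.

Three questions remain. Can the factor $(\log\log n)^2$ be removed? What is the rate of convergence for chores with outsourcing? Is $(1-o(1))$-MMS compatible with the envy notions SEF1 and SEFX of [7]?

## Appendix A. Standard Tools

**Ordering [3].** Let every agent rank a set $Q$ of items from best to worst. To *order* $Q$ is to replace it by positions $1,\dots,|Q|$. For each agent, position $t$ *stands for* the $t$-th item of her own ranking.

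To realize an assignment of some of the positions, go through them in increasing order and let each owner pick her best remaining item. She gets an item ranked at least as high as the one her position stands for. The number of unpicked items equals the number of unassigned positions.

Positions may themselves be treated as items and ordered again. A set of positions *dominates* another if it is obtained from it by replacing the positions with distinct, weakly earlier ones.

**Fact 1 (Rounding [5]).** *Let $x_{ig}\ge0$ with $\sum_i x_{ig}\le1$ for every item $g$. Give each agent a laminar family of sets of items, meaning that any two of its sets are disjoint or nested. There are random disjoint sets $X_i$ with $\Pr[g\in X_i]=x_{ig}$ such that, in every outcome and for every $Q$ in the family of $i$, the number $|X_i\cap Q|$ is the floor or the ceiling of $\sum_{g\in Q}x_{ig}$.*

Suppose the family contains all prefixes of a set $Q$ sorted by decreasing weight $w\ge 0$. Summation by parts shows that $w(X_i\cap Q)$ differs from its expectation by at most $\max_{g\in Q}w(g)$. We call this *prefix rounding*.

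**Fact 2 (Bernstein, Hoeffding).** *A sum of independent variables in $[0,\beta]$ with total mean at most $1$ deviates from its mean by at least $\xi\in(0,1]$ with probability at most $2e^{-\xi^2/(3\beta)}$. A sum of at most $n$ independent variables in $[0,r]$ deviates from its mean by at least $rn^{0.6}$ with probability at most $2e^{-2n^{0.2}}$.*

The Steinitz lemma [11] states that vectors in $\mathbb R^D$ with sum zero, each of norm at most $r$ in any fixed norm, can be arranged so that all partial sums have norm at most $Dr$.

**Lemma 1.** *Consider vectors in $\mathbb Z^D$ of maximum norm at most $r\ge1$, whose sum has $\ell_1$ norm $s$. One can delete at most $s(2Dr+1)^D$ of them so that the rest sum to zero.*

*Proof.* Add $s$ signed unit vectors to make the sum zero, and split all the vectors into minimal nonempty zero-sum groups. In the Steinitz arrangement of a group, the nonempty partial sums are distinct, by minimality. So each group has at most $(2Dr+1)^D$ members. Delete the groups that contain added vectors. ∎

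## Appendix B. Lemmas on Ordered Instances

### B.1 Anchors

**Lemma 2.** *Let $n\ge2$ and $0<\eta\le1$. Suppose every agent $i$ of a nonempty set $G_0$ has integers $0=s_{i,0}\le\dots\le s_{i,D}\le n^2$. Call the interval $(s_{i,k-1},s_{i,k}]$ her level $k$.*

*There are a set $G\subseteq G_0$ of size at least $|G_0|/(2D\log_2 n/\eta)^{O(D)}$, an agent $*\in G$, and a set of her nonempty levels, called anchors, with the following properties. Her first nonempty level is an anchor. For an anchor $k$, let $z_k$ be its length, and let the block $I_k$ be the union of her levels from $k$ up to, but excluding, the next anchor. Then:*

*(a) For all $i,i'\in G$, both $|s_{i,k}-s_{i',k}|$ and $|s_{i,k-1}-s_{i',k-1}|$ are less than $\eta z_k$.*

*(b) At least $|G|/(2D)$ agents $i\in G$ have $s_{i,k}\ge\max I_k$.*

*Proof.* At the cost of a factor $2^D$, assume that all agents have the same nonempty levels, and delete the empty ones. If no level remains, there is nothing to prove. The *signature* of a level $(s,s']$ with $2^a\le s'-s<2^{a+1}$ is
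$$\big(a,\ \lfloor s/(\eta2^a)\rfloor,\ \lfloor s'/(\eta2^a)\rfloor\big).$$

Put $K=2D^2(2\log_2 n+1)(4D/\eta+2)^2$. Start with $G=G_0$ and no anchors. While some non-anchor level has the same signature for at least $|G|/K$ agents, make it an anchor and shrink $G$ to those agents. This costs a factor of at most $K^D$. Property (a) then holds for every choice of $*$.

*Claim.* Let $k<k'$, suppose that none of the levels $k+1,\dots,k'$ is an anchor, and let $x$ be an integer. Then fewer than $|G|/(2D)$ agents of $G$ satisfy $s_{i,k}\le x<s_{i,k'}$.

For such an agent, take the longest of these levels, and let $a$ be the first entry of its signature. Both endpoints of that level are within $D2^{a+1}$ of $x$. So there are at most
$$D(2\log_2n+1)(4D/\eta+2)^2=K/(2D)$$
possibilities for its index and signature. Each is shared by fewer than $|G|/K$ agents. This proves the claim.

Taking $k=0$, $k'=1$ and $x=0$ shows that level $1$ is an anchor. For an anchor $k$, let $k'$ be the last level before the next anchor, or the last level if there is no next anchor. Let $x_k$ be the $\lceil|G|/(2D)\rceil$-th largest of the numbers $s_{i,k}$.

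Fewer than $|G|/(2D)$ agents have $s_{i,k}>x_k$. By the claim, fewer than $|G|/D$ have $s_{i,k'}>x_k$. There are at most $D$ anchors, so some agent $*$ has $s_{*,k'}\le x_k$ for all of them. This gives (b). ∎

A position of $I_k$ is *safe* if it is at most $\min_{i\in G}s_{i,k}$, and *risky* otherwise. By (a) and (b), fewer than $\eta|I_k|$ positions of $I_k$ are risky. A safe position lies in level $k$ or earlier for every agent of $G$. A risky one does so for at least $|G|/(2D)$ of them.

A *slot* is a place in a part that can hold one position.

**Lemma 3.** *Suppose $n$ parts have at most $r$ slots each, and the slots are divided into families. Each family has some risky positions, at most $\eta\le1/r$ times as many as it has slots. Then these positions can be put in slots of their families so that no part receives two. At most $\eta rn$ parts receive one.*

*Proof.* Spread each risky position uniformly over the slots of its family. Each part receives mass at most $\eta r\le1$. This is a fractional matching of the risky positions into the parts, so an integral one exists. ∎

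### B.2 Trading

The next lemma has integer parameters $D\ge1$, $2\le r\le n^{0.1}$, $E\ge n^{0.7}$ and $N\le n$, and a real parameter $\kappa\in(0,1]$. Put $T=(Dr)^{13D}E$. The setting is as follows.

- The positions $[h]$ are partitioned into at most $D$ intervals, called *colors*. They are also partitioned into *reference sets* $R_1,\dots,R_n$ of size at most $r$.
- Of the reference sets, $m_0$ are *marked* and at most $E$ are *protected*.
- There are $n-N$ *outsiders*. Each *accepts* at least $\kappa n$ reference sets.
- Outsider $i$ has disjoint sets $B_{ib}\subseteq[h]$ of size at most $r$, indexed by $b\in\mathcal B_i\subseteq[n]$. Her *defect* is $n-|\mathcal B_i|+|[h]\setminus\bigcup_bB_{ib}|$. The defects sum to at most $En$.

**Lemma 4.** *Assume $\kappa N\ge16DrT$. Let each outsider draw $b_i\in[n]$ uniformly and independently. With probability $1-o(1)$, the positions $[h]$ can be partitioned into one set per outsider and $N$ residual sets, so that:*

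*(i) All but at most $T$ outsiders have $b_i\in\mathcal B_i$ and get a set dominating $B_{ib_i}$. Each of the others, called exceptional, gets a set dominating a reference set that she accepts.*

*(ii) The residual sets have the color counts of $N$ distinct reference sets. These include all the protected sets, and at most $m_0N/n+T$ marked sets.*

*Proof.* Put $\alpha=N/n$. Delete from each $\mathcal B_i$ the indices whose sets meet the first $E$ positions of some color. The defects now sum to at most $2DrEn$. Let $F$ be the set of outsiders with $b_i\in\mathcal B_i$. Let $V$ contain each unprotected reference index independently with probability $1-\alpha$.

For a set $B$, let $\chi(B)\in\mathbb Z^{D+1}$ consist of a $1$ followed by its color counts. Consider the two sums
$$\sum_{i\in F}\chi(B_{ib_i})\qquad\text{and}\qquad\sum_{b\in V}\chi(R_b).$$
Their means are within $\ell_1$ distance $2DrE$ and $(r+1)E$, respectively, of $(1-\alpha)\sum_{b\in[n]}\chi(R_b)$.

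Call a reference set *deep* if it is unprotected and avoids the first $\kappa n/(4D)$ positions of every color. At most $\kappa n/4+E\le\kappa n/2$ sets are not deep. So every outsider accepts at least $\kappa n/2$ deep sets.

By Fact 2, with probability $1-o(1)$ all of the following polynomially many quantities are within $E$ of their means:

- each coordinate of the two sums;
- for each interval $I$, the number $\sum_{i\in F}|B_{ib_i}\cap I|$;
- the number of marked sets outside $V$;
- for each outsider, the number of deep sets outside $V$ that she accepts.

*Choosing the sets.* The two sums differ by at most $8DrE$ in $\ell_1$, and at most $3DrE$ outsiders are not in $F$. Apply Lemma 1 to the vectors $\chi(B_{ib_i})$ and $-\chi(R_b)$. It gives $F'\subseteq F$ and $V'\subseteq V$ with equal sums, omitting at most $8DrE(2(D+1)r+1)^{D+1}$ vectors. In particular, $|F'|=|V'|$, at most $T$ outsiders are not in $F'$, and $|V\setminus V'|+E\le T$.

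Each $i\in F'$ *claims* $B_{ib_i}$. Every other outsider accepts at least $\kappa N/2-E\ge T$ deep sets outside $V$, so these outsiders can claim distinct such sets.

*Resolving conflicts.* We show that the first $x$ positions of any color carry at most $x$ claims, counted with multiplicity. The agents of $F'$ make no such claims if $x\le E$. Otherwise they make at most
$$(1-\alpha)(x-E)+E=x-\alpha(x-E).$$
The exceptional outsiders make none if $x\le\kappa n/(4D)$. Otherwise they make at most $rT\le\kappa N/(4D)-E\le\alpha(x-E)$.

Sort the claims in each color by position, and give the $t$-th claim the $t$-th position of the color. By the bound just proved, each claim moves weakly earlier. This proves (i).

The unused positions have exactly the color counts of the $N$ reference sets that are neither claimed nor in $V'$. Divide them accordingly. These $N$ sets include the protected ones, and at most $\alpha m_0+E+|V\setminus V'|$ marked ones. This proves (ii). ∎

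## Appendix C. Full Proofs for Goods

Let $\varepsilon=1/q$ for an integer $q\ge10$. We work with *targets* $\mu_i>0$ such that agent $i$ has an $n$-partition with all parts worth at least $\mu_i$. An allocation is *successful* if every agent gets $(1-O(\varepsilon))\mu_i$, with an absolute constant.

### C.1 Weights and Requests

Fix such a partition for agent $i$. If the goods of a part are worth at least $\mu_i$, scale their values down to total $\mu_i$ and remove its money. Otherwise, reduce its money until the part is worth $\mu_i$. Attribute the remaining money to the sold goods in proportion to price, and divide everything by $\mu_i$. This defines *weights* $w_i$ with
$$w_i(\mathcal M)=n,\qquad w_i(g)\le v_i(g)/\mu_i,\qquad w_i(g)\le p(g)/\mu_i\ \text{ for sold } g.$$

Among the goods of weight at least $\varepsilon$, let $L_i$ be the kept ones, called *large*, and let $S_i$ be the sold ones. All other goods are *small*.

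The *gap* $\gamma_{ib}$ of part $b$ is $1$ minus the weight of its large goods. The *liquid weight* of $i$ is
$$\ell_i=w_i(\mathcal M\setminus L_i)=\sum_b\gamma_{ib}.$$
Each part has at most $q$ large goods. Both $|S_i|$ and the number of parts with gap above $\varepsilon$ are at most $q\ell_i$.

Let $d=O(q\log q)$ be the least integer with $\varepsilon(1+\varepsilon)^d>1$, and put $a_k=\varepsilon(1+\varepsilon)^{d-k}$ for $k\in[d]$. A large good has *level* $k$ if its weight is in $[a_k,(1+\varepsilon)a_k)$.

A *request* of agent $i$ is a vector $x_i\in\mathbb R_{\ge0}^{\mathcal M}$ that has an integer sum on each of her levels, is constant outside $L_i$, and satisfies $w_i\cdot x_i\ge1-2\varepsilon$.

To request *part $b$ with liquid amount $\lambda$*, she spreads uniformly over each level as many units as part $b$ has goods of that level. She also puts $\lambda/\ell_i$ on every good outside $L_i$, or nothing if $\lambda=0$. This is a request whenever $\lambda\ge\gamma_{ib}-\varepsilon$.

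**Lemma 5.** *Let $q\le n$. Suppose the agents make independent random requests with entries at most $\beta$, and every good has expected load $\sum_i\mathbb E x_{ig}\le1-\xi$, where $\xi>0$. If $\xi^2\ge15\beta\ln n$, there is a successful allocation.*

*Proof.* All goods that are large for nobody have the same load, so there are at most $qn^2+1$ distinct loads. By Fact 2, each exceeds $1$ with probability at most $2n^{-5}$. Fix an outcome in which none does.

Pay agent $i$ the amount $\sum_{g\in S_i}p(g)x_{ig}$. Round her other entries by Fact 1, using her levels and the prefixes of her small goods. Choose an outcome in which the total price of the allocated goods is at most its expectation. Then selling the other goods covers all the payments. Each agent loses at most a factor $1+\varepsilon$ on her levels, and weight at most $\varepsilon$ on her small goods. ∎

### C.2 Proof of Theorem 2

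**Lemma 6.** *There is an absolute constant $C_0$ such that a successful allocation exists whenever $\sum_i\ell_i\ge\varphi n^2$ and $\varepsilon^5\varphi^3n\ge C_0\ln^2n$, with $n\ge 2$.*

*Proof.* Put $\tau=\varepsilon\varphi n/(8(d+q+1))$. For large $C_0$ we have $q\le n$ and $\tau\ge1$. Every agent discards the parts that contain a good from a level with fewer than $\tau$ goods. There are at most $d\tau$ such parts. She then forms a list of requests.

- If $\ell_i<\tau$, she also discards the parts with gap above $\varepsilon$. She lists the others with liquid amount $0$.
- If $\ell_i\ge\tau$, she lists each remaining part $b$ with liquid amount $(1-\varepsilon)\gamma_{ib}$. She adds $\lfloor\varepsilon\ell_i\rfloor$ requests consisting only of liquid amount $1$.

In both cases the list has length $n_i\ge n+\varepsilon\ell_i-\varepsilon\varphi n/8$. Its vectors sum to at most $1$ on every good, and all entries are at most $q/\tau$.

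Let each agent choose uniformly from her list. For $t\in[0,1]$ and $e\in[0,\frac12]$ we have $1/(1+t-e)\le1-t/2+2e$. So each expected load is at most
$$\sum_i\frac1{n_i}\le\frac1n\sum_i\Big(1-\frac{\varepsilon\ell_i}{2n}+\frac{\varepsilon\varphi}4\Big)\le1-\frac{\varepsilon\varphi}4.$$
Since $d=O(q\ln n)$, Lemma 5 applies with $\beta=q/\tau$ and $\xi=\varepsilon\varphi/4$ when $C_0$ is large. ∎

For Theorem 2, take $\mu_i=\mathrm{MMS}_i$. Then $\ell_i/n$ is at least the money fraction of $i$. Apply Lemma 6 with the largest admissible $q$. If no $q\ge10$ is admissible, the asserted bound is vacuous for a suitable constant. ∎

### C.3 Proof of Theorem 1

Let $n$ be large and $q=\lfloor c\ln n/(\ln\ln n)^2\rfloor$. Choose the absolute constant $c>0$ so small that each of the finitely many factors of the form $(\log n)^{O(d)}$ below is at most $n^{0.001}$. The notation $\tilde O$ hides factors polylogarithmic in $n$. It suffices to find a successful allocation for the targets $\mu_i=\mathrm{MMS}_i$.

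We represent money already obtained by *coins*. These are goods whose price and value equal their face value, which we take as small as needed.

#### Step 1: Removing expensive goods

Let $g$ denote the most expensive unsold good. While two remaining agents have targets at most $2\varepsilon p(g)$, sell $g$, pay both their targets, and remove them. If this ends with exactly one such agent, sell $g$, pay her, and remove her too.

Suppose $s$ goods were sold. Then at least $s$ agents left, and $s\le(n+1)/2$. At least a $1-4\varepsilon$ fraction of the proceeds is left, and we turn it into coins.

If no agent remains, we are done. Otherwise, each remaining agent deletes $s$ of her parts, including those containing the goods just sold, and scales her money by $1-4\varepsilon$. This gives her an $(n-s)$-partition for the target $(1-4\varepsilon)\mu_i$. Every remaining good has price below $q\mu_i/2$, which is less than $q$ times this new target.

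Duplicate remaining agents until there are $n-s$ of them. This changes $n$ by a factor of at most $3$ and the targets by a factor $1-4\varepsilon$. We rename these as $n$ and $\mu_i$, and define weights for the new instance. We now have
$$p(g)\le q\mu_i\quad\text{and}\quad w_i(g)\le q\qquad\text{for all } i,g.\tag{1}$$

#### Step 2: Agreement on the large goods

By Lemma 6 with $\varphi=n^{-0.2}$, we may assume
$$\sum_i\ell_i<n^{1.8}.\tag{2}$$
Let $Z$ be the set of goods that fail to be large for at least $n^{0.91}$ agents, and let $L=\mathcal M\setminus Z$. Since $\sum_i|L_i|\le qn^2$, we have $|L|\le2qn$.

Suppose at least $n^{0.81}$ agents have $|L_i\cap Z|\ge n^{0.91}$. Select $\lceil n^{0.81}\rceil$ of them. Each has a level with at least $n^{0.91}/d$ goods in $Z$, and requests $q$ units spread uniformly over those goods. These requests put load $\tilde O(n^{-0.1})$ on each good of $Z$, and none elsewhere.

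Every unselected agent discards the parts containing a good from a level with fewer than $n^{3/4}$ goods. If $\ell_i<n^{0.9}$, she also discards the parts with gap above $\varepsilon$ and uses liquid amount $0$. The fewer than $n^{0.9}$ other agents use their gaps as liquid amounts. Each unselected agent requests a uniformly random remaining part.

Each of them keeps at least $n/2$ parts, and $\tilde O(n^{1.8})$ parts are discarded in total. So a good that only $t$ unselected agents can request receives from them expected load at most $t/n+\tilde O(n^{-0.2})$. Outside $Z$ we have $t\le n-n^{0.81}$. In $Z$ we have $t\le n-n^{0.91}+n^{0.9}$. In both cases the total expected load is at most $1-n^{-0.2}$, and Lemma 5 applies with $\beta=qn^{-3/4}$.

We may therefore assume that fewer than $n^{0.81}$ agents have $|L_i\cap Z|\ge n^{0.91}$. Then
$$\sum_i|L_i\,\triangle\,L|\le n^{0.81}\cdot qn+n^{1.91}+n^{0.91}|L|=\tilde O(n^{1.91}).\tag{3}$$

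#### Step 3: Fixing the sale

Let $\mu_0=\min_i\mu_i$. By (1), every good in any $S_i$ has price in $[\varepsilon\mu_0,q\mu_0]$. Divide the goods in this range into $O(d)$ *price classes*, where class $j$ has prices in $[\pi_j,(1+\varepsilon)\pi_j)$. Let $u_{ij}$ be the number of goods of $S_i$ in class $j$.

By (2) and (3), at least $n/2$ agents satisfy
$$\ell_i\le4n^{0.8}\quad\text{and}\quad|L_i\,\triangle\,L|=\tilde O(n^{0.91}).\tag{4}$$
Group them by the vector $(\lfloor\log_{1+\varepsilon}u_{ij}\rfloor)_j$, with a separate symbol for $u_{ij}=0$. There are $(\log n)^{O(d)}$ groups. Let $G_0$ be the largest, and put $u_j=\min_{i\in G_0}u_{ij}$. Then $U=\sum_ju_j\le4qn^{0.8}$.

Each agent of $G_0$ lowers her weights on $S_i$ to zero. Order each price class by weight and leave its last $u_j$ positions unassigned. Whichever goods end up unpicked, their sale yields at least $\sum_ju_j\pi_j$, so we add coins of that total value. An agent $i\in G_0$ gives each coin its face value divided by $\mu_i$ as its weight, which we make less than $\varepsilon$. Other agents give coins weight zero.

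Now order everything that remains by weight. We will allocate the resulting positions with no further sale. They have two properties.

- Every agent has lost only $U$ goods, and has total weight at least $(1-\varepsilon)n$.
- For $i\in G_0$, the first $|L_i|$ positions stand for $L_i$. The later positions have weights below $\varepsilon$, with total at least $\ell_i/(1+\varepsilon)^2$.

The second property holds because the goods she lost have weight zero, and the coins are worth at least $p(S_i)/(1+\varepsilon)^2$.

#### Step 4: The reference partition

For $i\in G_0$, give part $b$ one slot of level $k$ for each of its large goods of level $k$. Add $\lfloor q\gamma_{ib}\rfloor$ slots of level $d+1$, called *tokens*, and put $a_{d+1}=\varepsilon$. Each part has at most $q$ slots, and their values $a_k$ sum to at least $1-2\varepsilon$.

Let $s_{i,k}$ be her total number of slots of level at most $k$. For $k\le d$, the first $s_{i,k}$ positions have weight at least $a_k$ for her.

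Apply Lemma 2 with $d+1$ levels and $\eta=\varepsilon/(4(d+1))$. We obtain an agent $*$ and a group $G$ of size $N\ge n^{0.99}$. The blocks $I_k$ with $k\le d$ tile an interval $[h]$. Here $h=s_{*,d}$ if $d+1$ is an anchor, and $h=s_{*,d+1}$ otherwise. In either case, (4) gives
$$\big|h-|L|\big|=\tilde O(n^{0.91}).\tag{5}$$
The positions after $h$ form the *tail*.

For each anchor $k\le d$, use the positions of $I_k$ to fill the slots of $*$ in the levels that make up this block. These slots have values at most $a_k$. By Lemma 3, we can arrange that no part gets two risky positions. This defines the reference sets $R_1,\dots,R_n$. Mark those containing a risky position. At most $\eta qn=n/(4(d+1))$ are marked. The colors are the safe and risky portions of the blocks, so there are at most $2d$ colors.

Let $t_b$ be the number of unfilled tokens in part $b$, and let $z=\sum_bt_b$. These numbers are zero unless $d+1$ is an anchor. We record two facts.

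**(P1)** A set with the color counts of $R_b$ has weight at least $1-2\varepsilon-\varepsilon t_b$ for every agent of $G$ if $R_b$ is unmarked. If $R_b$ is marked, this holds for at least $N/(2(d+1))$ agents of $G$.

**(P2)** For every $i\in G$, her tail positions of weight below $\varepsilon$ have total weight at least $(1-3\varepsilon)\varepsilon z$.

Fact (P1) follows from the properties of safe and risky positions. For (P2), assume $z>0$ and apply Lemma 2(a) to the anchor $d+1$. Agent $i$ has at least $(1-2\eta)z$ tokens, so $\ell_i\ge(1-2\eta)\varepsilon z$. Also, fewer than $\eta z$ of her positions of weight below $\varepsilon$ lie in $[h]$. By Step 3, the weight in question is at least
$$\Big(\frac{1-2\eta}{(1+\varepsilon)^2}-\eta\Big)\varepsilon z\ge(1-3\varepsilon)\varepsilon z.$$

#### Step 5: The allocation

The outsiders are the agents not in $G$. For an outsider $i$, let $\mathcal B_i$ index her parts with gap at most $\varepsilon$ whose large goods are all represented in $[h]$. Let $B_{ib}$ be the positions standing for those goods. Its weight is at least $1-\varepsilon$.

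To bound her defect, put $\Delta_i=\big||L_i|-h\big|+U+q\ell_i$. Her positions of weight at least $\varepsilon$ form an initial segment of length between $|L_i|-U$ and $|L_i|+q\ell_i$. Hence each of the following numbers is $O(\Delta_i)$:

- the number of her large goods not represented in $[h]$;
- the number of positions in $[h]$ not standing for a large good;
- the number of her parts with gap above $\varepsilon$.

So her defect is $O(q\Delta_i)$. By (2), (3) and (5), the defects sum to $\tilde O(n^{1.91})$.

If the tail has weight at least $\varepsilon n$ for an outsider, we declare that she accepts every reference set. Otherwise she accepts those of weight at least $1-3\varepsilon$. In the latter case $[h]$ has weight at least $(1-2\varepsilon)n$ for her, and by (1) each reference set has weight at most $q^2$. So she accepts at least $\varepsilon^3n$ of them.

Apply Lemma 4 with $D=2d$, $r=q$, $E=\lceil n^{0.92}\rceil$, $\kappa=\varepsilon^3$, and no protected sets. We have $T\le n^{0.93}$, so its hypothesis holds. The number of marked residual sets is at most
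$$\frac N{4(d+1)}+T\le\frac N{2(d+1)}.$$
Give them, one at a time, to distinct agents of $G$ for whom the bound in (P1) holds. Give the unmarked residual sets to the other agents of $G$.

It remains to divide the tail. An agent of $G$ whose set corresponds to $R_b$, with $t_b>0$, takes a fraction $(1-\varepsilon)t_b/z$ of each tail position of weight below $\varepsilon$ for her. An exceptional outsider whose tail weight is at least $\varepsilon n$ takes a fraction $2q^2/n$ of every tail position. The total on any position is at most $1-\varepsilon+2q^2T/n\le1$. Apply prefix rounding.

By (P2), such an agent of $G$ gains at least $(1-\varepsilon)(1-3\varepsilon)\varepsilon t_b-\varepsilon\ge\varepsilon t_b-5\varepsilon$. By (1), such an outsider gains at least $2q-q\ge1$. Thus every agent ends with weight at least $1-7\varepsilon$.

Finally, realize the global ordering, then the orderings of the price classes, and sell the unpicked goods to pay for the coins. The resulting allocation is successful, which proves Theorem 1. ∎

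## Appendix D. Extension: Chores with Outsourcing

We prove Theorem 3. Fix $\varepsilon=1/q$ with $q\ge10$ an integer, and let $n\to\infty$. Put $\mu_i=\mathrm{MMS}_i$ and $W=\sum_i\mu_i$.

It suffices to give each agent cost $(1+O(\varepsilon))\mu_i$ while leaving $O(\varepsilon W)$ of the outsourcing bill unpaid, with absolute constants. The unpaid amount can then be shared in proportion to the $\mu_i$.

### D.1 Rigid and Soft Chores

Fix an MMS partition of each agent $i$, with outsourced set $S_i$ and payments totalling $p(S_i)$. Put $w_i(g)=p(g)/\mu_i$ on $S_i$, and $w_i(g)=c_i(g)/\mu_i$ on the chores she keeps. Then $c_i\le\mu_iw_i$ and $w_i(\mathcal M)\le n$.

A chore is *large* for $i$ if she keeps it and its weight is at least $\varepsilon$. It is *common* if it is large for at least $\varepsilon n$ agents. There are at most $q^2n$ common chores.

Let $\sigma(g)$ be the fraction of agents who outsource $g$. Then $\sum_g\sigma(g)p(g)\le W$. Let $\Gamma$ be an integer depending only on $\varepsilon$, to be chosen in D.3. Consider the $\Gamma$ disjoint price ranges $[\theta,\Gamma\theta)$ with $\theta=\Gamma^tWn^{-0.9}$ and $0\le t<\Gamma$. One of them contributes at most $W/\Gamma$ to this sum. Fix its $\theta$, and put
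$$H=W/\theta=\Theta_\varepsilon(n^{0.9}),\qquad N=\lfloor\varepsilon^4H\rfloor.$$

A chore is *rigid* if it is common and has price at least $\theta$. Otherwise it is *soft*. Let $O_i$ be the set of rigid chores in $S_i$. Counting prices below and above $\Gamma\theta$ separately gives
$$\frac1n\sum_i|O_i|\le\sum_{g:\,p(g)\ge\theta}\sigma(g)\le\frac{2H}\Gamma.\tag{6}$$

Each agent takes her kept rigid chores of weight below $\varepsilon^3$, raises their weights to $\varepsilon^3$, and spreads them evenly over her parts. Each part receives at most $q^2$ of them. Every part now has weight at most $1+\varepsilon$, counting its payment divided by $\mu_i$, and contains at most $r=2q^3$ rigid chores.

A kept chore has *level* $k\in[D]$ if its weight is in $[\varepsilon^3(1+\varepsilon)^{k-1},\varepsilon^3(1+\varepsilon)^k)$, where $D=O(q\log q)$. Earlier levels are better, as they were for goods.

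### D.2 Deciding What to Outsource

The *candidates* are the $\lceil\varepsilon n\rceil$ agents with the smallest $p(O_i)$. Let $P_0$ be the largest $p(O_i)$ among them. At least $(1-\varepsilon)n$ agents have $p(O_i)\ge P_0$, so $P_0\le2W$.

Put $\pi_j=\theta(1+\varepsilon)^j$, and let $J=O(q\log n)$ be least with $\pi_J>2W$. Price class $j\in[J]$ consists of the rigid chores with price in $[\pi_{j-1},\pi_j)$.

We order each class. Members of the group $G$ chosen in D.3 rank $O_i$ last, and their other chores by increasing weight. All other agents rank all chores by increasing weight. While choosing $G$, we describe every candidate by the first ranking.

For a candidate $i$, let $u_{ij}$ be the number of chores of $O_i$ in class $j$. Put
$$e_j=\lfloor\varepsilon W/(J\pi_j)\rfloor.$$
Let $k_{ij}$ be the level of her worst chore in the class after its last $u_{ij}+e_j$ positions are removed, or $0$ if none is left.

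Put $\Lambda=\ln^2n$. Class $j$ is *covered* for $i$ if some class $j'$ has $\pi_{j'}\le\pi_j/\Lambda$ and $k_{ij'}\ge k_{ij}$. Otherwise it is *critical*. Critical classes with the same $k_{ij}$ have values of $\pi_j$ within a factor $\Lambda$ of each other. So a candidate has $O_\varepsilon(\log\log n)$ critical classes.

Group the candidates by their critical classes, and by the values of $k_{ij}$ and $\lfloor\log_{1+\varepsilon}u_{ij}\rfloor$ on those classes, treating $u_{ij}=0$ separately. There are $n^{o(1)}$ groups. Let $G_0$ be the largest.

For a critical class $j$, write $k_j$ for the shared value of $k_{ij}$, and put $u_j=\max_{i\in G_0}u_{ij}$.

If $j$ is covered, the first class $j'$ with $k_{ij'}\ge k_{ij}$ is critical and has $\pi_{j'}\le\pi_j/\Lambda$. Let $f(j)$ maximize $k_{j'}$ among the critical classes with $\pi_{j'}\le\pi_j/\Lambda$. Then
$$k_{ij}\le k_{f(j)}\qquad\text{for all } i\in G_0.\tag{7}$$

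We now remove positions from each class, taking the whole class if it is too short.

- In a critical class $j$, outsource the last $u_j+e_j$ positions. If $k_j>0$, this relieves every agent of $G_0$ of $e_j$ kept chores of level at least $k_j$. Their places in her partition are her *spare slots* of class $j$.
- In a covered class $j$, *set aside* the last $\lfloor4W/\pi_j\rfloor$ positions. For a candidate, these include all positions of the class that stand for $O_i$.

For a critical class $j'$, the number of positions set aside in classes with $f(j)=j'$ is at most
$$\sum_{j:\,\pi_j\ge\Lambda\pi_{j'}}\frac{4W}{\pi_j}\le\frac{4(q+1)W}{\Lambda\pi_{j'}}.$$
If there is such a class, then $W/\pi_{j'}\ge\Lambda/3$. Since $J=o(\Lambda)$, it follows that $e_{j'}\ge\varepsilon W/(2J\pi_{j'})$, and that the displayed bound is $o(e_{j'})$. The same geometric sum shows that $o(H)$ positions are set aside in total.

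### D.3 Allocating the Rigid Chores

Order by weight all rigid positions and chores that have been neither outsourced nor set aside, and call the result $[h]$. For an agent of $G_0$, all these positions stand for kept chores. Let $s_{i,k}$ count those of level at most $k$.

Apply Lemma 2 with $\eta=\varepsilon/(8Dr)$. It gives an agent $*$ and a group of size $n^{1-o(1)}$. Choose a subset $G$ of this group, of size $N$, that contains at least $N/(4D)$ of the agents in Lemma 2(b) for each anchor. This is possible because there are at most $D$ anchors.

For a covered class $j$, put
$$u_j=\Big\lfloor\frac{1+\varepsilon}{N}\sum_{i\in G}u_{ij}\Big\rfloor.$$
Outsource the last $u_j+e_j$ of its set-aside positions, or all of them if there are fewer.

By Markov's inequality, at least $\varepsilon N/2$ agents of $G$ have $u_{ij}\le u_j$. By (7), every remaining set-aside position of the class stands, for these agents, for a kept chore of level at most $k_{f(j)}$. In particular, $k_{f(j)}>0$ if any such position remains. We treat these positions as risky positions for the family of spare slots of class $f(j)$.

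The total price of the outsourced rigid chores is at most
$$\sum_j(u_j+e_j)\pi_j\le\frac{(1+\varepsilon)^2}N\sum_{i\in G}p(O_i)+\varepsilon W\le P_0+O(\varepsilon W).\tag{8}$$

*The reference partition.* In the partition of $*$, replace each chore represented in $[h]$ by a slot, and fill these slots from the blocks containing their levels. Put the remaining set-aside positions in her spare slots. By Lemma 3, we can do both so that no part gets two risky positions.

Let $R_b$ be the positions of part $b$ that lie in $[h]$. Mark $R_b$ if the part has a risky position. Protect it if that position was set aside. The colors are the safe and risky portions of the blocks.

Take a set with the color counts of $R_b$, together with the set-aside position of part $b$, if there is one. Its weight is at most $(1+\varepsilon)^2$ for all of $G$ if $R_b$ is unmarked. If $R_b$ is marked, this holds for at least $\varepsilon N/(4D)$ agents of $G$.

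*Trading.* For an outsider $i\notin G$, take $\mathcal B_i=[n]$, and let $B_{ib}$ be the positions of $[h]$ standing for chores of her part $b$. Her defect is at most $|O_i|$. She accepts the reference sets of weight at most $1+3\varepsilon$. Her total weight is at most $(1+\varepsilon)n$, so she accepts at least $\varepsilon n$ of them.

By (6), we are in the setting of Lemma 4 with $2D$ colors, $E=\lceil2H/\Gamma\rceil$ and $\kappa=\varepsilon$. The number of protected sets is $o(H)$, which is at most $E$. The ratio $T/E$ depends only on $\varepsilon$, and $N=\lfloor\varepsilon^4H\rfloor$. Choose $\Gamma$ so large that the hypothesis of the lemma holds and $T\le\varepsilon N/(8D)$.

Then at most $\eta rN+T\le\varepsilon N/(4D)$ residual sets are marked. Assign these first, with their set-aside positions, to distinct suitable agents of $G$. Assign the other residual sets to the rest of $G$.

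Every rigid chore is now assigned or outsourced. The agents of $G$ and the exceptional outsiders have weight $1+O(\varepsilon)$, and take no further part. There are at most $2N$ of them. Every other agent is *active*. Her weight so far is at most that of the rigid chores in her drawn part $b_i$.

### D.4 Soft Chores and Payments

For the analysis, let the agents of $G$ draw parts $b_i$ too. Let $Q_i$ consist of $S_i$ and the soft chores that are not large for $i$. Let $\gamma_{ib}$ be the payment of part $b$ divided by $\mu_i$, plus the weight of its soft chores that are not large. Then $\gamma_{ib}\le1$ and $\sum_b\gamma_{ib}=w_i(Q_i)$. Put
$$y_i=\frac{\gamma_{ib_i}+\varepsilon}{w_i(Q_i)+\varepsilon n}.$$
We have $\mathbb Ey_i=1/n$, $y_i\le2q/n$, and $y_iw_i(Q_i)\le\gamma_{ib_i}+\varepsilon$.

Agent $i$ makes three *offers*.

1. She offers to pay $(1+3\varepsilon)y_i\,p(O_i)$ toward the bill (8).
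2. She offers to cover a fraction $(1+3\varepsilon)y_i$ of every soft chore in $Q_i$.
3. She groups her large soft chores by level. For each group of at least $n^{3/4}$ chores, she offers to cover as many units as part $b_i$ has chores in the group, spread uniformly over it.

For each soft chore $g$, consider $\sum_{i:g\in Q_i}y_i$ and the sum of the offers of the third kind on $g$. Consider also $\sum_{i:p(O_i)\ge P_0}y_i$. At most $qn^2$ chores are large for anyone, so there are $O(qn^2)$ distinct sums. Their terms are at most $qn^{-3/4}$. By Fact 2, with probability $1-o(1)$ all of them are within $n^{-0.3}$ of their means.

Fix draws for which both this and the conclusion of Lemma 4 hold. Retain only the offers of active agents.

A chore that is not common lies in $Q_i$ for at least $(1-\varepsilon)n$ agents. Its coverage is therefore at least
$$(1+3\varepsilon)\big(1-\varepsilon-n^{-0.3}-4qN/n\big)\ge1.$$
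By the same calculation, the offers of the first kind total at least $P_0$.

The common soft chores can be left partly uncovered for three reasons.

- The omitted small groups account for total mass at most $Dn^{3/4}$.
- The random deviations account for $O(q^2n^{0.7})$.
- The offers of the at most $2N$ inactive agents account for $O(q^3N)$.

The total uncovered mass is thus $O(\varepsilon H)$. These chores have prices below $\theta$, so the uncovered fractions have total price $O(\varepsilon W)$.

Scale the offers down so that no chore is covered more than once. An offer of $i$ on a chore of $S_i$ is paid in cash. Round the other offers by Fact 1, using each agent's groups and the prefixes of her remaining kept soft chores. Choose an outcome in which the price of the assigned chores is at least its expectation, and outsource the other soft chores.

Together with (8), this shows that only $O(\varepsilon W)$ of the whole bill is unpaid. For an active agent, the large soft chores weigh at most $1+\varepsilon$ times those of part $b_i$. Her other soft chores and her payments weigh at most $(1+3\varepsilon)(\gamma_{ib_i}+\varepsilon)+\varepsilon$. Adding her rigid chores, her cost is $(1+O(\varepsilon))\mu_i$.

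Taking $\varepsilon$ small in terms of $\delta$ proves Theorem 3. ∎
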